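\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\n}{\mathbf{n}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Junta theorem at criticality:\\ the Ising model in dimensions five and higher.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Koehler, Lifshitz, Minzer and Mossel have extended the Kahn--Kalai--Linial theorem to a class of hypercontractive spin systems. For the Ising model, their constants degenerate at the critical inverse temperature $\beta_c$, and beyond $\beta_c$ the statement is false. We treat the critical point itself, where there is neither hypercontractivity nor a spectral gap uniform in the volume. For the nearest-neighbour ferromagnetic Ising model on finite subsets of $\Z^d$, $d\geq5$, we prove Friedgut's Junta theorem, the Kahn--Kalai--Linial theorem and the edge-isoperimetric inequality, with the same orders of magnitude as on the Boolean cube. The constants depend only on $d$: they are uniform in $\beta\leq\beta_c$, the volume, the boundary condition and the external field.}
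\end{abstract}

\section{Introduction}

The influence of a coordinate on a Boolean function is the probability that flipping this coordinate changes the value of the function. Three classical results describe the functions whose influences are small: the edge-isoperimetric inequality, the KKL theorem of Kahn, Kalai and Linial \cite{KKL}, and the Junta theorem of Friedgut \cite{Fri}. An account of them and of their many applications can be found in \cite{OD}.

This paper is about the Junta theorem for strongly dependent coordinates. Building on an argument of Austin \cite{Aus} and on the framework of \cite{CEL}, Bouyrie \cite{Bou} gave a common treatment of this theorem for products of graphs, slices of the cube and products of log-concave measures. Two assumptions drive that approach. One is a product structure, or an explicit orthogonal basis in its place. The other is hypercontractivity. We prove the theorem for a model which has neither, the critical Ising model.

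We first fix the notation. Let $\Lambda$ be a finite set and $\mu$ a probability measure on $\{-1,1\}^\Lambda$. Denote by $\sigma^i$ the configuration $\sigma$ flipped at $i$. For a real-valued function $f$, put
\[
D_if(\sigma)=f(\sigma^i)-f(\sigma),\qquad I_i(f)=\|D_if\|_{L^1(\mu)},\qquad I(f)=\sum_{i\in\Lambda}I_i(f).
\]
For a set $J$, let $\Pi_Jf$ be the conditional expectation of $f$ given $\sigma_J=(\sigma_i)_{i\in J\cap\Lambda}$. Friedgut's result reads as follows.

\begin{theorem}[\cite{Fri}]
Let $\mu$ be uniform. For every $f:\{-1,1\}^\Lambda\to\{0,1\}$ and $\varepsilon>0$, there is a set $J$ with $|J|\leq e^{O(I(f)/\varepsilon)}$ and $\|f-\Pi_Jf\|_2^2\leq\varepsilon$.
\end{theorem}

The Ising model on a finite set $\Lambda\subset\Z^d$, with inverse temperature $\beta\geq0$ and external field $h\in\R^\Lambda$, is the probability measure
\[
\mu_{\Lambda,\beta,h}(\sigma)\propto\exp\Big(\beta\sum_{\{i,j\}\subset\Lambda,\ i\sim j}\sigma_i\sigma_j+\sum_{i\in\Lambda}h_i\sigma_i\Big),
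\]
where $i\sim j$ means that $i$ and $j$ are nearest neighbours. Fixed spins outside $\Lambda$ amount to a choice of $h$. We write $\beta_c$ for the critical inverse temperature of $\Z^d$.

The closest earlier work is that of Koehler, Lifshitz, Minzer and Mossel \cite{KLMM}. They prove the KKL theorem for Markov random fields of bounded degree, with bounded marginals, which satisfy a logarithmic Sobolev inequality. By \cite{DSS,BD} this covers the Ising model with bounded field and $\beta<\beta_c$, with a constant that degenerates as $\beta\uparrow\beta_c$. Related inequalities under a Dobrushin-type condition are obtained in \cite{CCZ}. For $\beta>\beta_c$ and $h=0$, the majority function on a large box has exponentially small total influence (see \cite[Section 2.3]{KLMM}), so that all three classical results fail. Graham and Grimmett \cite{GG} have a KKL theorem for increasing events at every temperature. It concerns the conditional influences $\mu(A\,|\,\sigma_i=1)-\mu(A\,|\,\sigma_i=-1)$, and the same example shows that it does not bound the $I_i$ from below.

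At $\beta=\beta_c$ and $h=0$ the susceptibility is infinite, so $\Var(\sum_i\sigma_i)/|\Lambda|\to\infty$ along boxes. Thus no Poincar\'e inequality, and a fortiori no logarithmic Sobolev inequality, holds uniformly in the volume. Our main result is that, above four dimensions, the Junta theorem holds nonetheless, with Friedgut's bound.

\begin{theorem}\label{junta}
Let $d\geq5$. There is a constant $C=C(d)$ with the following property. Let $\mu=\mu_{\Lambda,\beta,h}$ with $\Lambda\subset\Z^d$ finite, $0\leq\beta\leq\beta_c$ and $h\in\R^\Lambda$. For every $f:\{-1,1\}^\Lambda\to[0,1]$ and $\varepsilon>0$, there is $J\subset\Lambda$ such that
\[
|J|\leq e^{CI(f)/\varepsilon}\qquad\text{and}\qquad\|f-\Pi_Jf\|_{L^2(\mu)}^2\leq\varepsilon .
\]
\end{theorem}

No monotonicity is required of $f$. If $f$ is Boolean, rounding $\Pi_Jf$ gives a Boolean junta which differs from $f$ with probability at most $2\varepsilon$. The two other classical results extend as well.

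\begin{theorem}\label{kkl}
For $d\geq5$ and $\mu,f$ as in Theorem~\ref{junta}, with $f$ non-constant and $n=|\Lambda|$,
\[
\Var_\mu(f)\leq\frac{C(d)\,I(f)}{\log(e/\max_iI_i(f))}\qquad\text{and}\qquad\max_iI_i(f)\geq c(d)\,\Var_\mu(f)\,\frac{\log n}{n},
\]
where $c(d)>0$.
\end{theorem}

\begin{theorem}\label{lsp}
For $d\geq5$ and $\mu$ as in Theorem~\ref{junta}, every $p\in[1,1.001]$ and every $g\geq0$,
\[
\Ent_\mu(g^p)\leq C(d)\sum_{i\in\Lambda}\|D_ig\|_{L^p(\mu)}^p .
\]
In particular $\mu(A)\log(1/\mu(A))\leq C(d)\,I(\mathbf 1_A)$ for every non-empty event $A$.
\end{theorem}

Here $\Ent(F)=\E(F\log F)-\E F\log\E F$. Inequalities of this form with $p<2$ appear, for uniformly convex potentials, in \cite{BL}. By the above discussion, Theorem~\ref{lsp} would be false with $p=2$, and the range $\beta\leq\beta_c$ cannot be enlarged in any of the three theorems. The orders of magnitude in the Junta, KKL and isoperimetric bounds are optimal already for $\beta=0$.

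The proof rests on the comparison of two exponents. For $\beta<\beta_c$, we show that
\[
\sum_i|\Cov(f,\sigma_i)|\leq C(\beta_c-\beta)^{-\gamma}I(f)
\]
with an exponent $\gamma<3/2$, which comes from the size of the bubble diagram. On the other hand, the critical isotherm controls the fourth powers of the same covariances by an entropy, uniformly in $\beta$. Interpolation bounds their squares by a multiple of $(\beta_c-\beta)^{-2\gamma/3}$, which is integrable up to $\beta_c$. This gives Theorem~\ref{lsp}. It also shows that a sparse grid of spins carries almost no information on a function of small total influence. Conditioning on such a grid restores a product structure, from which the Junta theorem is derived.

Section~\ref{sec:frame} gathers the known results that we use. The covariance inequality for $\beta<\beta_c$ is proved in Section~\ref{sec:sub}, and Theorem~\ref{lsp} in Section~\ref{sec:iso}. Section~\ref{sec:junta} contains the proofs of Theorems~\ref{junta} and~\ref{kkl}.

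\section{Framework}\label{sec:frame}

From now on $d\geq5$. The letters $C,c$ denote positive constants which depend only on $d$ and may change from line to line. We call \emph{admissible} the measures $\mu_{\Lambda,\beta,h}$ with $\beta\leq\beta_c$ (note that $\beta_c<1$). Conditioning on some spins gives an admissible measure on the other spins, with the same $\beta$.

\subsection{The Ising model}

The Griffiths and FKG inequalities are used freely (see \cite{FV}). For $V\subset\Z^d$ finite, let $G^V_\beta(x,y)$ be the mean of $\sigma_x\sigma_y$ under $\mu_{V,\beta,0}$, and let it be $0$ unless $x,y\in V$. It is non-decreasing in $V$ and $\beta$. We define it for infinite $V$ as a limit, and put $G_\beta=G_\beta^{\Z^d}$ and $\chi(\beta)=\sum_xG_\beta(0,x)$.

Fix $\Lambda$ and $\beta$, and let $m_i(h)$ be the mean of $\sigma_i$ under $\mu_{\Lambda,\beta,h}$. Ding, Song and Sun \cite[Theorem 1.1]{DSS} proved that
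\begin{equation}\label{dss}
m_i(h+k)-m_i(h-k)\leq2m_i(k),\qquad h\in\R^\Lambda,\quad k\in[0,\infty]^\Lambda .
\end{equation}
Taking $k$ infinite at $j$ and zero elsewhere, we get for every field
\begin{equation}\label{cov}
0\leq\Cov(\sigma_i,\sigma_j)\leq G^\Lambda_\beta(i,j)\,\Var(\sigma_j)\leq G^\Lambda_\beta(i,j).
\end{equation}

Let $M(s)$ be the infinite-volume magnetization at $\beta_c$ in a constant field $s>0$. Since $d\geq5$, we have the mean-field bounds of Aizenman \cite{Aiz} and of Aizenman and Fern\'andez \cite{AF}:
\begin{equation}\label{mf}
\chi(\beta)\leq\frac{C}{\beta_c-\beta}\quad(\beta<\beta_c),\qquad M(s)\leq Cs^{1/3}.
\end{equation}

We also need a numerical bound on the bubble diagram. Let $e_1$ be a neighbour of $0$, and put
\[
B=\sum_xG_{\beta_c}(0,x)^2,\qquad B_*=\sum_{x\neq e_1}G_{\beta_c}(0,x)^2 .
\]

\begin{lemma}\label{bubble}
For every $d\geq5$, $B_*<1.495$.
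\end{lemma}

\begin{proof}
For $\beta<\beta_c$, the infrared bound \cite{FSS} states that $0\leq\widehat G_\beta(k)\leq(2\beta\sum_j(1-\cos k_j))^{-1}$. By Parseval's identity and monotone convergence, $B\leq\Theta_d/(2d\beta_c)^2$, where
\[
\Theta_d=\int_{[-\pi,\pi]^d}\Big(1-\frac1d\sum_j\cos k_j\Big)^{-2}\frac{dk}{(2\pi)^d}=\int_0^\infty te^{-t}\,\mathrm I_0(t/d)^d\,dt
\]
and $\mathrm I_0$ is the modified Bessel function. These standard random walk integrals have the values $\Theta_5=1.9349\ldots$, $\Theta_6=1.51\ldots$ and $\Theta_7=1.36\ldots$ (see \cite[Appendix B]{HS} for the rigorous evaluation of such integrals). By Jensen's inequality $\Theta_d$ is non-increasing in $d$.

By \cite{Fis}, $1/\tanh\beta_c$ is at most the connective constant of $\Z^d$, hence at most $2d-1$. This gives $B<1.37$ for $d\geq7$, and $B<1.52\,(11/12)^2$ for $d=6$. For $d=5$ the connective constant is at most $8.8602$ by \cite{PT}. Thus $\tanh\beta_c>0.11286$ and $10\beta_c>1.1334$. As $G_{\beta_c}(0,e_1)\geq\tanh\beta_c$,
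\[
B_*\leq\frac{1.936}{1.1334^2}-0.11286^2<1.495.\qedhere
\]
\end{proof}

We fix $\gamma=1.496$ for the rest of the paper, so that $B_*<\gamma<3/2$.

\subsection{The localization process}

In place of a semigroup we use Eldan's stochastic localization \cite{Eld}, in the form given in \cite{EM}. Let $Q$ be the sum of $2d\,\mathrm{Id}$ and the adjacency matrix of $\Z^d$, and let $Q_\Lambda$ be its restriction to $\Lambda$. The entries of $Q_\Lambda$ are non-negative and its spectrum lies in $[0,4d]$. Let $\sigma$ have law $\mu=\mu_{\Lambda,\beta,h}$, let $W$ be an independent Brownian motion in $\R^\Lambda$, and set
\[
Y_t=tQ_\Lambda\sigma+Q_\Lambda^{1/2}W_t,\qquad0\leq t\leq\beta .
\]
The likelihood of $\sigma$ given $(Y_s)_{s\leq t}$ is proportional to $\exp(\langle Y_t,\sigma\rangle-\frac t2\langle\sigma,Q_\Lambda\sigma\rangle)$. Its conditional law is therefore
\[
\mu_t=\mu_{\Lambda,\beta-t,h+Y_t}.
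\]
In particular $\mu_\beta$ is a product measure. The process is stopped at that time: for $t>\beta$, $Y_t$ means $Y_\beta$.

Write $\E_t$ and $\Cov_t$ for the expectation and covariance under $\mu_t$. The filtering equation states that $d\,\E_tf=\langle\Cov_t(f,\sigma),Q_\Lambda^{1/2}d\widetilde W_t\rangle$ for a Brownian motion $\widetilde W$. By It\^o's formula, for $t\leq\beta$,
\begin{equation}\label{mart}
\Cov_t(f,\sigma)+\int_0^t\Cov_s(\sigma,\sigma)\,Q_\Lambda\,\Cov_s(f,\sigma)\,ds\quad\text{is a martingale},
\end{equation}
and, for $F\geq0$ not identically zero,
\begin{equation}\label{ent}
\Ent(\E_tF)\leq2d\int_0^t\E\,\frac{\sum_i\Cov_s(F,\sigma_i)^2}{\E_sF}\,ds .
\end{equation}
These formulas hold for any law of $\sigma$, in particular after conditioning on some of the spins.

\section{The subcritical case: a covariance inequality.}\label{sec:sub}

The aim of this section is the following estimate.

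\begin{proposition}\label{kernel}
For every $\beta<\beta_c$ there is $K_\beta:\Z^d\to[0,\infty)$, with $\sum_xK_\beta(x)\leq C(\beta_c-\beta)^{-\gamma}$, such that under every measure $\mu_{\Lambda,\beta,h}$, for all $f$ and $i\in\Lambda$,
\[
|\Cov(f,\sigma_i)|\leq\sum_jK_\beta(i-j)\,I_j(f).
\]
\end{proposition}

Combining \eqref{cov} and \eqref{mart}, in the spirit of Bauerschmidt and Dagallier \cite{BD}, gives such a bound with an exponent which is at least $2$. To go below $3/2$ we also reveal spins at random, which is the other basic localization scheme of \cite{CE}. By \eqref{cov}, revealing a spin reduces the correlations at least as much as deleting its site. We therefore begin by estimating the effect of a deletion. The second inequality below is a variant, for site deletion, of the Aizenman--Graham inequality \cite{AG}, and the first step of its proof follows their argument.

\begin{lemma}\label{deletion}
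Let $\beta<\beta_c$, $V\subset\Z^d$ and $x,y\in V$. Write $G=G^V_\beta$ and $\Delta_u=G(x,y)-G_\beta^{V\setminus u}(x,y)$. Then
\[
0\leq\Delta_u\leq G(x,u)G(u,y)\qquad\text{and}\qquad\sum_zG(x,z)G(z,y)\leq G(x,y)+B_*\sum_u\Delta_u .
\]
\end{lemma}

\begin{proof}
We may assume that $V$ is finite, since the first bound provides the domination needed to pass to the limit. We drop the index $\beta$. In zero field, the covariance of $\sigma_x$ and $\sigma_y$ given $\sigma_u=1$ equals $G(x,y)-G(x,u)G(u,y)$. By \eqref{cov} it is at most $G^{V\setminus u}(x,y)$, which is the first bound.

For the second bound we use random currents. A current $\n$ on $U$ assigns a non-negative integer to each edge of $U$. Its weight is $\prod_e\beta^{\n_e}/\n_e!$, and its sources are the vertices of odd total degree. We write $ab$ for $\{a\}\triangle\{b\}$. If $Z_U$ is the total weight of the currents without sources, those with sources $ab$ have total weight $Z_UG^U(a,b)$.

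We recall the switching lemma \cite[Lemma 2.2]{ADS}. Let $a,b\in U'\subset U$, and consider the pairs of currents $(\n_1,\n_2)$ on $U$ and $U'$ with a prescribed sum, whose support connects $a$ to $b$ inside $U'$. Then the pairs with sources $(T,\emptyset)$ and the pairs with sources $(T\triangle ab,ab)$ have the same total weight.

Let $\cW_A(T,T')$ be the total weight of the pairs of currents on $A$, with sources $(T,T')$, whose sum connects all the vertices of $A$.

\emph{First step.} Decomposing according to the cluster $A$ of $x$,
\begin{equation}\label{cluster}
G(x,z)G(z,y)=Z_V^{-2}\sum_{A\ni x,z}\cW_A(xz,\emptyset)\,Z_{V\setminus A}^2\,G(z,y).
\end{equation}
If $y\in A$, then $\cW_A(xz,\emptyset)=\cW_A(xy,yz)$. These terms therefore add up to $G(x,y)G(y,z)^2$. If $y\notin A$, we use the Simon--Lieb inequality (see \cite[Lemma 2.7]{DT}) in the form
\[
G(z,y)\leq\beta\sum_{u\in A,\ v\in V\setminus A,\ u\sim v}G(z,u)\,G^{V\setminus A}(v,y).
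\]
Fix $u\sim v$. We have $\cW_A(xz,\emptyset)=\cW_A(xu,uz)$, and decomposing according to the cluster $A'$ of $y$,
\[
Z_{V\setminus A}^2\,G^{V\setminus A}(v,y)=\sum_{A'\ni v,y,\ A'\cap A=\emptyset}\cW_{A'}(vy,\emptyset)\,Z^2_{V\setminus(A\cup A')}.
\]
For fixed $A'$, the sum over the sets $A\subset V\setminus A'$ containing $x,u,z$ is
\[
\sum_A\cW_A(xu,uz)\,Z^2_{V\setminus(A\cup A')}=Z^2_{V\setminus A'}\,G^{V\setminus A'}(x,u)\,G^{V\setminus A'}(u,z).
\]
Since $v\in A'$, we have $\sum_zG(z,u)G^{V\setminus A'}(u,z)\leq B_*$. Summing \eqref{cluster} over $z$ thus gives
\begin{equation}\label{ag}
\sum_zG(x,z)G(z,y)\leq B\,G(x,y)+B_*\sum_{u\neq y}T_u,
\end{equation}
where
\[
T_u=\beta\sum_{v\sim u}\ \sum_{A'\ni v,y,\ A'\not\ni x,u}\cW_{A'}(vy,\emptyset)\,\frac{Z^2_{V\setminus A'}}{Z_V^2}\,G^{V\setminus A'}(x,u).
\]

\emph{Second step.} We show that $T_u\leq\Delta_u$ for $u\neq y$. Consider the pairs $(\n_1,\n_2)$ of currents on $V$ and $V\setminus u$ with sources $(xy,\emptyset)$. By the switching lemma, those whose sum does not connect $x$ to $y$ inside $V\setminus u$ have total weight $Z_VZ_{V\setminus u}\Delta_u$.

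For $(v,A')$ as in $T_u$, these pairs include the following family: $A'$ is the cluster of $y$ inside $V\setminus u$, $\n_1$ equals $1$ on the edge $\{u,v\}$, and $\n_1$ vanishes on the other edges from $u$ to $A'$. The families are disjoint, and the one indexed by $(v,A')$ has weight
\[
\beta\,\cW_{A'}(vy,\emptyset)\,Z_{V\setminus A'}\,G^{V\setminus A'}(x,u)\,Z_{V\setminus(A'\cup u)} .
\]
Now $Z_U/Z_{U\setminus u}$ is the mean of $\cosh(\beta\sum_{v\in U,\,v\sim u}\sigma_v)$ under $\mu_{U\setminus u,\beta,0}$. By Griffiths' inequalities it is non-decreasing in $U\ni u$. Hence $Z_{V\setminus(A'\cup u)}/Z_{V\setminus u}\geq Z_{V\setminus A'}/Z_V$, and $T_u\leq\Delta_u$ follows.

Finally $\Delta_y=G(x,y)$ and $B\leq1+B_*$, so \eqref{ag} gives the claim.
\end{proof}

\begin{lemma}\label{dilute}
Let $\beta<\beta_c$ and $s>0$. Let $S$ contain each site of $\Z^d$ independently with probability $1-e^{-s}$, and let $X=\sum_yG_\beta^{\Z^d\setminus S}(0,y)$. Then, for $r>0$,
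\[
\E X\leq1+\frac{B_*}{s},\qquad\PP(X\geq\E X+r)\leq\exp\Big(-\frac{r^2}{2sB\chi(\beta)^2}\Big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{deletion}, $0\leq X(S)-X(S\cup u)\leq b_u$, where $b_u=G_\beta(0,u)\chi(\beta)$ is summable. In particular $X$ is a uniform limit of functions of finitely many sites. Put $\alpha(s)=\E X$ and $G=G_\beta^{\Z^d\setminus S}$. By translation invariance, $\E\sum_{z,y}G(0,z)G(z,y)=\E X^2\geq\alpha^2$. Russo's formula and Lemma~\ref{deletion} give
\[
-\alpha'=\E\sum_u\big(X(S)-X(S\cup u)\big)\geq\frac{\alpha^2-\alpha}{B_*}.
\]
It follows that $1/\alpha(s)\geq1-e^{-s/B_*}$, which implies the first bound.

Next reveal the indicators $\zeta_u$ of the events $\{u\in S\}$ one at a time, and put $q=1-e^{-s}$. The martingale increments of $X$ are $(q-\zeta_u)b'_u$, with $b'_u\in[0,b_u]$ predictable. For $x\geq0$,
\[
\E\,e^{(q-\zeta_u)x}\leq\exp\big(q(e^{-x}-1+x)\big)\leq e^{sx^2/2}.
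\]
Since $\sum_ub_u^2\leq B\chi(\beta)^2$, Chernoff's bound concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{kernel}]
For $t\leq\beta$ and $S\subset\Z^d$, define a vector $\phi(t,S)$, vanishing outside $\Lambda$, by
\[
\phi_i(t,S)=\E\,|\Cov(f,\sigma_i\mid Y_t,\sigma_S)| .
\]
We have to bound $\phi(0,\emptyset)$. Inequalities between vectors or matrices are meant entrywise. Let $\mathbf I=(I_j(f))_j$. Under a product measure $|\Cov(f,\sigma_i)|\leq\E|D_if|$, so that $\phi(\beta,S)\leq\mathbf I$ for every $S$.

Apply \eqref{mart} conditionally on $\sigma_S$. Together with \eqref{cov}, it gives for $s\leq t$
\begin{equation}\label{time}
\phi(t,S)-\phi(s,S)\geq-\int_s^tG^{\Lambda\setminus S}_{\beta-r}\,Q\,\phi(r,S)\,dr .
\end{equation}
Since $\sigma_z$ takes two values, under any Ising measure
\[
\Cov(f,\sigma_i)=\E\,\Cov(f,\sigma_i\mid\sigma_z)+\frac{\Cov(\sigma_i,\sigma_z)}{\Var(\sigma_z)}\,\Cov(f,\sigma_z).
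\]
Hence, by \eqref{cov} again,
\begin{equation}\label{pin}
\phi_i(t,S\cup z)-\phi_i(t,S)\geq-G^{\Lambda\setminus S}_{\beta-t}(i,z)\,\phi_z(t,S).
\end{equation}

Let $b=1.495$, and define $\lambda>0$ and $L=\lambda+4d$ by $Lb/\lambda=\gamma$. Give the sites of $\Z^d$ independent exponential clocks of rate $\lambda$, and let $S_t$ be the set of sites whose clock has rung by time $t$. Put
\[
\mathcal G_t=G_{\beta-t}^{\Z^d\setminus S_t},\qquad P=\lambda\,\mathrm{Id}+Q .
\]
The columns of $P$ sum to $L$. We apply \eqref{time} between the jumps of $S_t\cap\Lambda$, and \eqref{pin} to the compensator of these jumps. This yields
\[
\phi(s,S_s)\leq\mathbf I+\E\Big(\int_s^\beta\mathcal G_tP\,\phi(t,S_t)\,dt\ \Big|\ (S_r)_{r\leq s}\Big).
\]
The operators $\mathcal G_tP$ are non-negative, with norm at most $L\chi(\beta)$ on $\ell^1$. Iterating the inequality, we get $\phi(0,\emptyset)\leq\E(\mathcal M_0)\,\mathbf I$, where $\mathcal M$ is the solution of
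\[
\mathcal M_s=\mathrm{Id}+\int_s^\beta\mathcal G_tP\mathcal M_t\,dt .
\]
By translation invariance, $\E\mathcal M_0(i,j)=K_\beta(i-j)$ for a function $K_\beta$ which does not depend on $\Lambda$, $h$ or $f$.

It remains to bound $\kappa(0)$, where $\kappa(t)=\E\sum_i\mathcal M_t(i,0)\geq1$. Put $X_t(z)=\sum_i\mathcal G_t(i,z)$. For almost every $t$,
\begin{equation}\label{kappa}
-\kappa'(t)=\sum_z\E\big[X_t(z)\,(P\mathcal M_t)(z,0)\big].
\end{equation}
By \eqref{mf}, $X_t(z)\leq\chi(\beta-t)\leq C/t$. Moreover $\mathcal M_t$ is dominated by the deterministic matrix obtained by replacing every $S_r$ by $\emptyset$. The columns of that matrix sum to $\exp(L\int_t^\beta\chi(\beta-r)\,dr)\leq t^{-C}$. Lemma~\ref{dilute}, at inverse temperature $\beta-t$ and with $s=\lambda t$, gives
\[
\PP\Big(X_t(z)>1+\frac b{\lambda t}\Big)\leq e^{-c/t},
\]
because $b>B_*$. Splitting each term of \eqref{kappa} according to this event,
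\[
-\kappa'(t)\leq L\Big(1+\frac b{\lambda t}\Big)\kappa(t)+Ct^{-C}e^{-c/t}\leq\Big(\frac\gamma t+C\Big)\kappa(t).
\]
We use this for $t\geq\beta_c-\beta$. For smaller $t$ we use $-\kappa'\leq L\chi(\beta)\kappa\leq C\kappa/(\beta_c-\beta)$. Since $\kappa(\beta)=1$, we obtain $\kappa(0)\leq C(\beta_c-\beta)^{-\gamma}$.
\end{proof}

\section{The critical case: isoperimetry.}\label{sec:iso}

From here on $\mu=\mu_{\Lambda,\beta,h}$ is any admissible measure, and $\beta=\beta_c$ is allowed. For $t\in(0,1]$, Proposition~\ref{kernel} applies to $\mu_t$ and to its conditionings, with the kernel
\[
K^t=K_{\max(\beta-t,0)},\qquad\|K^t\|_{\ell^1}\leq Ct^{-\gamma}.
\]
We combine it with the following estimate, which does not deteriorate at $\beta_c$.

\begin{lemma}\label{quartic}
If $\mu$ is admissible, $F\geq0$ and $\E F=1$, then $\sum_i\Cov(F,\sigma_i)^4\leq C\,\Ent_\mu(F)$.
\end{lemma}

\begin{proof}
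Let $\Psi(k)\geq0$ be the logarithm of the mean of $e^{\langle k,\sigma\rangle}$ under $\mu_{\Lambda,\beta,0}$, and write $|k|=(|k_i|)_i$. Then
\begin{equation}\label{laplace}
\log\E\,e^{\langle k,\sigma-\E\sigma\rangle}\leq\langle k,m(h+k)-m(h)\rangle\leq2\langle|k|,m(|k|)\rangle\leq2\Psi(2|k|).
\end{equation}
The first and last inequalities follow from convexity. The middle one follows from \eqref{dss}, since by FKG both $m(h+k)$ and $m(h)$ lie between $m(h-|k|)$ and $m(h+|k|)$.

Let $k\geq0$. Embed $\Lambda$ in a large torus $(\Z/N\Z)^d$ and extend $k$ by zero. By Griffiths' inequalities $\Psi(k)\leq\Psi_N(k)$, where $\Psi_N$ is the corresponding function for the torus at $\beta_c$. By FKG,
\[
\Psi_N(k')+\Psi_N(k'')\leq\Psi_N(k'\vee k'')+\Psi_N(k'\wedge k'').
\]
By repeated use of this inequality we can sort the $N^d$ translates of $k$ coordinate by coordinate. The result is the family of constant vectors $k_i\mathbf 1$. Hence $N^d\Psi_N(k)\leq\sum_{i\in\Lambda}\Psi_N(k_i\mathbf 1)$. As $N\to\infty$, $N^{-d}\Psi_N(s\mathbf 1)$ tends to $\int_0^sM(r)\,dr$, which is at most $Cs^{4/3}$ by \eqref{mf}.

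The left-hand side of \eqref{laplace} is thus at most $C\sum_i|k_i|^{4/3}$. With $w_i=\Cov(F,\sigma_i)$, the entropy inequality gives
\[
\langle k,w\rangle\leq\Ent_\mu(F)+C\sum_i|k_i|^{4/3}.
\]
It suffices to take $k_i=cw_i^3$ with $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lsp}]
Let $F=g^p$, not identically zero, and $\mathcal E=\sum_j\E|D_jg|^p$. For $t\in(0,\beta]$, put
\[
w_i=\frac{\Cov_t(F,\sigma_i)}{\E_tF}\in[-2,2],\qquad r_j=\frac{\E_t|D_jg|^p}{\E_tF}.
\]
We have $|D_jF|\leq2(g^{p-1}|D_jg|+|D_jg|^p)$. By H\"older's inequality, $\E_t|D_jF|\leq2(r_j^{1/p}+r_j)\,\E_tF$. Proposition~\ref{kernel} and the bound $|w_i|\leq2$ then give
\[
|w|\leq2K^t*r^{1/p}+2\min(1,K^t*r).
\]
By Young's inequality, $\sum_i|w_i|^p\leq Ct^{-\gamma p}\sum_jr_j$. Therefore
\[
\E\Big[\E_tF\sum_i|w_i|^p\Big]\leq Ct^{-\gamma p}\,\mathcal E .
\]
On the other hand, Lemma~\ref{quartic} applied to $\mu_t$ gives
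\[
\E\Big[\E_tF\sum_iw_i^4\Big]\leq C\,\E\,\Ent_{\mu_t}(F)\leq C\,\Ent_\mu(F).
\]
Let $\theta=2/(4-p)$, so that $2=\theta p+4(1-\theta)$. For $p\leq1.001$ we have $\gamma p\theta<0.999$. We interpolate between the last two bounds by H\"older's inequality and insert the result in \eqref{ent}. This gives
\begin{equation}\label{interp}
\Ent(\E_tF)\leq C\,t^{1-\gamma p\theta}\,\mathcal E^\theta\,\Ent_\mu(F)^{1-\theta},\qquad0<t\leq1 .
\end{equation}

Every product measure on $\{-1,1\}^\Lambda$ satisfies $\Ent(F)\leq\frac12\sum_j\E(D_j\sqrt F)^2$, by the two-point logarithmic Sobolev inequality and tensorization. Since $p\leq2$, we have $(D_j\sqrt F)^2\leq|D_jg|^p$. Applying this to $\mu_\beta$,
\[
\Ent_\mu(F)=\E\,\Ent_{\mu_\beta}(F)+\Ent(\E_\beta F)\leq\mathcal E+C\,\mathcal E^\theta\,\Ent_\mu(F)^{1-\theta}.
\]
As $\theta\geq2/3$, it follows that $\Ent_\mu(F)\leq C\mathcal E$. The isoperimetric inequality is the case $g=\mathbf 1_A$.
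\end{proof}

The factor $t^{1-\gamma p\theta}$ in \eqref{interp} shows that little is learnt about $F$ in a short time. Put $a=\frac12-\frac\gamma3>0$.

\begin{corollary}\label{screen}
For every admissible $\mu$, every real-valued $f$ and every $t\in(0,1]$,
\[
\|f-\E f\|_1\leq C\,I(f),\qquad\E\,|\E_tf-\E f|\leq C\,t^a\,I(f).
\]
\end{corollary}

\begin{proof}
Since $I(f)=\int_\R I(\mathbf 1_{\{f>s\}})\,ds$, it suffices to consider $f=\mathbf 1_A$. Passing to the complement, we may assume that $\mu(A)\leq1/2$. Theorem~\ref{lsp} gives $\mu(A)\leq CI(f)$, whence the first bound. Together with \eqref{interp} for $p=1$, it also gives $\Ent(\E_tf)\leq Ct^{2a}I(f)$. The second bound follows from Pinsker's inequality $\E|\E_tf-\E f|\leq(2\mu(A)\,\Ent(\E_tf))^{1/2}$.
\end{proof}

\section{The critical case: the Junta theorem.}\label{sec:junta}

Theorems~\ref{junta} and~\ref{kkl} both follow from the next statement.

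\begin{theorem}\label{main}
There is $C_0=C_0(d)$ such that, for every admissible $\mu$, every $f:\{-1,1\}^\Lambda\to[0,1]$ and every $\eta\in(0,1/2]$, some $J\subset\Lambda$ satisfies
\[
|J|\leq\eta^{-C_0}\,\#\{i:I_i(f)>\eta^{C_0}\},\qquad\|f-\Pi_Jf\|_2^2\leq\frac{C_0\,I(f)}{\log(1/\eta)} .
\]
\end{theorem}

\subsection{Conditioning on a grid.}

For an integer $R\geq2$ and $\xi\in(\Z/R\Z)^d$, the grid of mesh $R$ through $\xi$ is
\[
\Gamma_\xi=\{x\in\Z^d:\ x_l\equiv\xi_l\bmod R\ \text{ for some }l\}.
\]

\begin{lemma}\label{sparse}
There are weights $\omega_\xi(j)\geq0$, $j\in\Z^d$, depending only on $\beta$, $R$ and $\xi$, with the following properties. For each $j$, the average of $\omega_\xi(j)$ over $\xi$ is at most $CR^{-a/2}$. For every $f$ and every $U\subset\Lambda$,
\[
\|\Pi_{U\cup\Gamma_\xi}f-\Pi_Uf\|_1\leq\sum_j\omega_\xi(j)\,I_j(f).
\]
\end{lemma}

\begin{proof}
By conditioning on $\sigma_U$ and averaging, we may assume that $U=\emptyset$. Let $t=R^{-1/2}$. The left-hand side is at most $\E|\E(f\mid Y_t,\sigma_{\Gamma_\xi})-\E f|$. Reveal first $Y_t$, and then the spins of $\Gamma_\xi\cap\Lambda$ one at a time.

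By Corollary~\ref{screen}, the first martingale increment has $L^1$ norm at most $Ct^aI(f)$. For a spin, $\E|\sigma_k-\E\sigma_k|=\Var(\sigma_k)$, and hence $\E|\E(f\mid\sigma_k)-\E f|=|\Cov(f,\sigma_k)|$. By Proposition~\ref{kernel}, applied conditionally on what has already been revealed, the increment due to $\sigma_k$ has $L^1$ norm at most $\sum_jK^t(k-j)I_j(f)$. We can thus take
\[
\omega_\xi(j)=Ct^a+\sum_{k\in\Gamma_\xi}K^t(k-j).
\]
A given site belongs to $\Gamma_\xi$ for a proportion at most $d/R$ of the values of $\xi$. The average of $\omega_\xi(j)$ is therefore at most $Ct^a+Ct^{-\gamma}/R\leq CR^{-a/2}$.
\end{proof}

We would like to apply this lemma to $\Pi_Uf$, but we have no bound on the influences of that function. The next lemma supplies a substitute.

\begin{lemma}\label{smooth}
For $t\in(0,1]$ there is $H^t:\Z^d\to[0,\infty)$, depending only on $\beta$ and $t$, with $\|H^t\|_{\ell^1}\leq Ct^{-\gamma}$ and the following property. For every $f$ with values in $[0,1]$ and every $U\subset\Lambda$, there is $\hat f:\{-1,1\}^\Lambda\to[0,1]$ such that
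\[
\|\hat f-\Pi_Uf\|_1\leq Ct^aI(f),\qquad I_j(\hat f)\leq\sum_lH^t(j-l)\,I_l(f)\quad(j\in\Lambda).
\]
\end{lemma}

\begin{proof}
Let $V=\Lambda\setminus U$ and $s=\min(t,\beta)$. Let $Y=sQ_V\sigma_V+Q_V^{1/2}W_s$, which is the localization process on $V$ at time $t$. Given $(\sigma_U,Y)$, the law of $\sigma_V$ is $\mu_{V,\beta-s,h'}$, where
\[
h'_i=h_i+\beta\sum_{j\in U,\,j\sim i}\sigma_j+Y_i .
\]
Let $\Phi(\sigma,W_s)$ be the mean of $f(\sigma_U,\cdot)$ under this law, and let $\hat f(\sigma)$ be the average of $\Phi(\sigma,W_s)$ over $W_s$. Corollary~\ref{screen}, applied conditionally on $\sigma_U$, gives $\E|\Phi-\Pi_Uf|\leq Ct^aI(f)$. The first bound follows.

Now flip $\sigma_j$, keeping $W_s$ fixed. The field $h'$ changes by a vector $k$ supported in $\{i:|i-j|\leq1\}$, with $\|k\|_{\ell^1}\leq C$. The measures with fields $h'+rk$, $0\leq r\leq1$, have densities at most $C$ with respect to the one with field $h'$. We first move the field along this segment, bounding the derivative in $r$ by Proposition~\ref{kernel}. Then, if $j\in U$, we flip $\sigma_j$ in the argument of $f$. Altogether,
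\[
|D_j\Phi|\leq C\sum_{|i-j|\leq1}\sum_lK^t(i-l)\,\E\big(|D_lf|\,\big|\,\sigma_U,Y\big)+C\,\E\big(|D_jf|\,\big|\,\sigma_U,Y\big).
\]
Since $I_j(\hat f)\leq\E|D_j\Phi|$, taking expectations gives the second bound.
\end{proof}

\begin{proposition}\label{grid}
For every $f$ with values in $[0,1]$ and every $R\geq2$, there is a grid $\Gamma$ of mesh $R$ such that, for all $U\subset\Lambda$, the function $g=\Pi_{U\cup\Gamma}f$ satisfies
\[
\|g-\Pi_Uf\|_1+\|\Pi_\Gamma(g^2)-\E g^2\|_1\leq CR^{-c}I(f).
\]
\end{proposition}

\begin{proof}
Let $\Gamma=\Gamma_\xi$, and let $\hat f$ be given by Lemma~\ref{smooth} with $t=R^{-a/4}$. Since $\Pi_\Gamma(g^2)=\Pi_\Gamma(fg)$,
\[
\|\Pi_\Gamma(g^2)-\E g^2\|_1\leq2\|g-\hat f\|_1+\|\Pi_\Gamma(f\hat f)-\E(f\hat f)\|_1 .
\]
Moreover $I_j(f\hat f)\leq I_j(f)+I_j(\hat f)$. By Lemmas~\ref{sparse} and~\ref{smooth}, the quantity to be estimated is at most
\[
Ct^aI(f)+\sum_j\omega_\xi(j)\Big(4I_j(f)+\sum_lH^t(j-l)I_l(f)\Big).
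\]
This expression does not depend on $U$. Its average over $\xi$ is at most $C(t^a+R^{-a/2}t^{-\gamma})I(f)\leq CR^{-c}I(f)$, so some $\xi$ is suitable.
\end{proof}

\subsection{The martingale argument.}

We now adapt the entropy method of Falik and Samorodnitsky \cite{FS} and of Rossignol \cite{Ros}, with blocks in the role of coordinates. That method uses the logarithmic Sobolev inequality. Theorem~\ref{lsp} with an exponent $p>1$ can replace it, thanks to Burkholder's inequality \cite{Bur}: for $1<q<\infty$, the $L^q$ norm of the square function of a martingale is at most $C_q$ times the $L^q$ norm of its last term.

\begin{proof}[Proof of Theorem~\ref{main}]
Take $R=\lceil\eta^{-C}\rceil$, with $C$ so large that the bound in Proposition~\ref{grid} is at most $C\eta^4I(f)$, and let $\Gamma$ be the corresponding grid. Call \emph{blocks} the intersections of $\Lambda$ with the connected components of $\Z^d\setminus\Gamma$. Each has at most $R^d$ sites. For a number $\delta>0$ chosen below, let $J$ be the union of the blocks which contain a site $i$ with $I_i(f)>\delta$. Let $b_1,\dots,b_N$ be the other blocks, and set
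\[
U_k=J\cup b_1\cup\dots\cup b_k,\qquad f_k=\Pi_{U_k\cup\Gamma}f,\qquad u_k=f_k-f_{k-1}.
\]
Thus $U_0=J$ and $f_N=f$. Let $u=(u_1,\dots,u_N)$, with Euclidean norm $|u|$. By orthogonality and Proposition~\ref{grid},
\begin{equation}\label{split}
\|f-\Pi_Jf\|_2^2=\E|u|^2+\|f_0-\Pi_Jf\|_2^2\leq\E|u|^2+C\eta^4I(f).
\end{equation}

\emph{First step.} Fix $\sigma_\Gamma$, and let $\nu$ be the conditional law of the other spins. It is admissible, and the blocks are independent under it. Put $I^\nu=\sum_{j\in\Lambda\setminus\Gamma}\E_\nu|D_jf|$, so that $\E I^\nu\leq I(f)$.

Since $|f-f_0|\leq1$, Burkholder's inequality gives $\E_\nu|u|^4\leq C_1\E_\nu(f-f_0)^2=C_1\E_\nu|u|^2$. Let $v$ be the projection of $u$ on the Euclidean ball of radius $\sqrt{2C_1}$. Then $|v_k|\leq|u_k|$, $|D_jv|\leq|D_ju|$, and
\begin{equation}\label{trunc}
\E_\nu|v|^2\geq\E_\nu|u|^2-\frac{\E_\nu|u|^4}{2C_1}\geq\frac12\,\E_\nu|u|^2 .
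\end{equation}
Let $p=1.001$ and $g_k=|v_k|^{2/p}$. By the mean value theorem and H\"older's inequality,
\[
\sum_k|D_jg_k|^p\leq4\sum_k\big(|v_k(\sigma)|+|v_k(\sigma^j)|\big)^{2-p}\,|D_jv_k|^p\leq C\,|D_ju|^p .
\]
For $j\in\Lambda\setminus\Gamma$, let $l$ be the first index such that $j\in U_l$. Then $D_jf_k=0$ for $k<l$. For $k\geq l$, independence of the blocks gives $D_jf_k=\E_\nu(D_jf\mid\sigma_{U_k})$. Hence $|D_ju|$ is at most the square function of a martingale whose last term is $D_jf$, and
\[
\E_\nu|D_ju|^p\leq C\,\E_\nu|D_jf|^p\leq C\,\E_\nu|D_jf| .
\]
Applying Theorem~\ref{lsp} under $\nu$ to each $g_k$ and summing, we obtain
\begin{equation}\label{sument}
\sum_k\Ent_\nu(v_k^2)\leq CI^\nu .
\end{equation}

\emph{Second step.} Put
\[
x_k=\E_\nu v_k^2,\qquad y_k=\E_\nu|u_k|,\qquad z_k=\E_\nu u_k^2,
\]
so that $x_k\leq z_k\leq y_k$. By independence, $u_k$ is the conditional expectation of $f-\Pi_{\Lambda\setminus b_k}f$ given $\sigma_{U_k\cup\Gamma}$. The first bound of Corollary~\ref{screen}, applied inside $b_k$, gives
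\begin{equation}\label{yk}
y_k\leq C\sum_{j\in b_k}\E_\nu|D_jf| .
\end{equation}
By Jensen's inequality, $\Ent_\nu(v_k^2)\geq x_k\log(x_k/y_k^2)$ when $x_k>0$. We distinguish three types of indices $k$.
\begin{itemize}
\item Those with $x_k\leq\eta y_k$ contribute at most $C\eta I^\nu$ to $\sum_kx_k$, by \eqref{yk}.
\item Those with $x_k\geq y_k^2/\eta$ contribute at most $CI^\nu/\log(1/\eta)$, by \eqref{sument}.
\item The others satisfy $y_k^2>\eta x_k>\eta^2y_k$. Hence $y_k>\eta^2$ and $z_k\geq x_k>\eta^3$.
\end{itemize}
Using \eqref{trunc} and averaging over $\sigma_\Gamma$,
\begin{equation}\label{three}
\E|u|^2\leq\frac{CI(f)}{\log(1/\eta)}+2\,\E\sum_kz_k\mathbf 1_{\{z_k>\eta^3\}} .
\end{equation}

\emph{Third step.} The last sum accounts for blocks of small influence which become important once $\sigma_\Gamma$ is known. By \eqref{yk}, $\E z_k\leq CR^d\delta$. We choose $\delta=\eta^{C_2}$, with $C_2$ so large that $\E z_k\leq\eta^3/4$ for all $k$.

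Since $\sum_k\E z_k\leq1$, we can divide $\{1,\dots,N\}$ into at most $5\eta^{-3}$ intervals, on each of which the sum of the $\E z_k$ is at most $\eta^3/2$. For such an interval $(l,l']$, let
\[
Z=\sum_{l<k\leq l'}z_k=\Pi_\Gamma(f_{l'}^2)-\Pi_\Gamma(f_l^2).
\]
Proposition~\ref{grid} gives $\E|Z-\E Z|\leq C\eta^4I(f)$. As $\E Z\leq\eta^3/2$,
\[
\sum_{l<k\leq l'}z_k\mathbf 1_{\{z_k>\eta^3\}}\leq Z\,\mathbf 1_{\{Z>\eta^3\}}\leq2\,|Z-\E Z| .
\]
Summing over the intervals, the last term of \eqref{three} is at most $C\eta I(f)$. With \eqref{split}, this proves the bound on $\|f-\Pi_Jf\|_2^2$. Finally $|J|\leq R^d\,\#\{i:I_i(f)>\delta\}$, which is of the required form.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{junta} and~\ref{kkl}]
By Corollary~\ref{screen}, $\Var(f)\leq\|f-\E f\|_1\leq C_3I(f)$.

For Theorem~\ref{junta}, take $J=\emptyset$ if $\varepsilon\geq\min(1,C_3I(f))$. Otherwise apply Theorem~\ref{main} with $\eta=\exp(-(C_0+C_3)I(f)/\varepsilon)\leq1/2$. The error is at most $\varepsilon$, and $|J|\leq\eta^{-2C_0}I(f)\leq e^{CI(f)/\varepsilon}$.

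For Theorem~\ref{kkl}, let $\delta=\max_iI_i(f)\in(0,1]$. If $\delta>2^{-C_0}$, the first inequality follows from $\Var(f)\leq C_3I(f)$. Otherwise apply Theorem~\ref{main} with $\eta=\delta^{1/C_0}$, which forces $J=\emptyset$. The second inequality is clear if $\delta\geq n^{-1/2}$. If $\delta<n^{-1/2}$, it follows from the first one and $I(f)\leq n\delta$.
\end{proof}

\noindent\textit{Remark}: The assumption $d\geq5$ enters only through \eqref{mf} and Lemma~\ref{bubble}, and the dimensions $d\leq4$ are not treated here. Some restriction on the dimension is to be expected. By Cheeger's inequality, the isoperimetric inequality of Theorem~\ref{lsp} for $d=2$ would bound the relaxation time of the critical Glauber dynamics in a square of side $\ell$ by $O(\ell^2)$, whereas simulations indicate the order $\ell^{2.17}$ \cite{NB}.

\end{document}
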